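# Worst-Case Networks for Selfish Routing with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inefficient selfish routing can be when several vehicle types congest roads differently. For every class of continuous latency functions that contains the constants, we give an exact formula for the worst-case Price of Anarchy (PoA) and bicriteria. The latencies may be nonmonotone, may couple roads, and may differ between types. If each road's latency is a nondecreasing function of its own flows and is shared by all $m$ types, then topology is irrelevant: the inefficiency of any network is matched by at most $m+1$ of its own roads, rescaled and placed in parallel. We then solve the case in which platooning never takes more space than human driving, at every autonomy level and for both capacity models of Lazar, Coogan, and Pedarsani. For delays of degree $\sigma$ and headway ratios up to $k$, the PoA in this case grows as $k^{\sigma(\sigma+1)/(2\sigma+1)}$, whereas the known bound grows as $k^\sigma$. For quartic delays and $k=3$, the known bound of 174 is replaced by worst-case values of about 9.3 and 11 in the two models. In the same case, with the first capacity model and arbitrary continuous nondecreasing delays, the classical bicriteria of 2 becomes exactly $(1+\sqrt{1+8k})/2$.

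## I. INTRODUCTION

Autonomous vehicles can travel in platoons, with much shorter headways than human drivers keep [2]. On a shared road, capacity therefore depends on who uses the road. Selfish drivers can then waste time in a new way: besides overloading a road, they can put the wrong vehicles on it. A planner who is considering tolls or route guidance needs to know how large this waste can be.

With one vehicle type the question is settled. The Price of Anarchy (PoA), the worst ratio of total delay at equilibrium to minimum total delay, is attained on two parallel roads under mild assumptions on the latency class [4]. The bicriteria, the factor by which demand must grow before optimal routing costs as much as the original equilibrium, is at most 2 [3].

Lazar, Coogan, and Pedarsani [1] showed that the classical bounds fail in mixed autonomy. For delays of degree $\sigma$ and headways that differ by a factor of at most $k$, they bounded the PoA by $k^\sigma/(1-\xi)$ and the bicriteria by $1+k\xi$, where $\xi=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. They also gave a network with PoA $k^\sigma$.

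That network has a road on which autonomous vehicles take $k$ times *more* space than human-driven ones. The case that motivates platooning is *one-sided* asymmetry, in which this never happens. For one-sided affine networks, their lower and upper bounds have orders $\sqrt k$ and $k$. We show that neither order is correct.

**Motivating Example.** Take two parallel roads with latencies $c_1(x,y)=(kx+y)/k^{2/3}$ and $c_2(x,y)=x+y$, where $x$ is human-driven flow and $y$ is autonomous flow. Platooning helps on the first road and has no effect on the second. Send $k^{-1/3}$ units of human-driven flow and one unit of autonomous flow.

If human drivers take the first road and autonomous vehicles take the second, both latencies equal 1. This is an equilibrium, and its total delay exceeds 1. Exchanging the two populations gives total delay $2k^{-2/3}$.

**Proposition 1.** *With affine latencies and one-sided asymmetry, the PoA is at least $k^{2/3}/2$.*

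The exponent $2/3$ is the true one, but the usual argument cannot prove this, because it adds the equilibrium conditions of all vehicles with equal weights. We give each vehicle type its own weight and show that the resulting bound is tight. Specifically, we

1. find the exact PoA and bicriteria of every class of continuous multitype latencies that contains the constants,
2. show that $m+1$ parallel roads are the worst case for $m$ types, when latencies are separable, nondecreasing, and shared by the types, and roads may be rescaled,
3. solve one-sided mixed autonomy at every autonomy level, for both capacity models of [1], and
4. find the growth exponent of the PoA for any number of types ranked by headway, with the first capacity model and polynomial delays.

We give the main arguments in the text and prove two lemmas in the appendix.

## II. RELATED WORK

### A. Wardrop Equilibria and Multiclass Traffic

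Smith [6] described equilibria by a variational inequality, and Dafermos [7] studied assignment with several vehicle classes. Chau and Sim [8] and Perakis [9] bounded the PoA for nonseparable costs under positive semidefiniteness assumptions on the Jacobian. Mixed autonomy violates these assumptions [1], and we do not use them.

### B. Price of Anarchy

Theorem 2 is a multitype counterpart of Roughgarden's theorem on topology [4]. Our function $\beta$ extends the parameter of Correa, Schulz, and Stier-Moses [10] by a free multiplier, as in Harks [11].

Our upper bounds are smoothness arguments, which Roughgarden [12] showed to be tight for atomic congestion games. Multipliers on equilibrium conditions, and duality as a route to tightness, appear in Nadav and Roughgarden [13], Bilò [14], and Chandan, Paccagnan, and Marden [15]. We use these ideas to show that one multiplier per vehicle type suffices for all networks at once. Our general construction excludes unintended paths through large girth, a device used by Andrews [16].

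### C. Autonomy

The closest work is [1], which also proves the bound $1/(1-k\xi)$ when $k\xi<1$. It names tightness, nonmonotone delay, and interaction between roads among its limitations. Lazar and Pedarsani [5] extended the affine bounds to more types and noted that they were not known to be tight in general.

Mehr and Horowitz [17] analyzed networks with a common headway ratio by rescaling autonomous flow, which is a precedent for weighting the types. Kolarich and Mehr [18] obtained affine bounds that depend on the autonomy level when a planner controls the autonomous vehicles. In this paper all vehicles are selfish.

## III. NETWORK MODEL

Consider a directed network with finitely many origin-destination pairs, each with a fixed nonatomic demand of each of $m$ vehicle types. A *routing* divides every demand among simple paths. We write $z_i=(z_i^1,\dots,z_i^m)$ for the flow on road $i$, and $|\cdot|$ for the sum of the entries of a vector. In mixed autonomy $m=2$ and $z_i=(x_i,y_i)$, with type 1 human-driven.

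A road is *standard* if all types experience one latency $c_i(z_i)\ge0$, which is continuous and nondecreasing in each argument. A *rescaled copy* of it has latency $A\,c_i(z_i/B)$ with $A,B>0$. This corresponds to changing its length and width.

To allow more general effects, define a *block* to be a finite set of roads with continuous latencies $c_i^j\ge0$, one for each road $i$ and type $j$, that may depend on all flows in the block. A *class* is a set of blocks that includes every single road of constant positive latency. A network is *drawn from* a class if its roads can be partitioned into copies of blocks of the class. The roads of a block may lie anywhere in the graph.

For two flow patterns $z,q$ on a block or a network, define $T(z,q)\in\mathbb R^m_{\ge0}$ by
$$T^j(z,q)=\sum_i c_i^j(z)\,q_i^j .$$
This is the time type $j$ would spend under $q$ if latencies were frozen at their values under $z$. The social cost is $C(z)=|T(z,z)|$.

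A routing $z$ is an *equilibrium* if every vehicle uses a quickest path for its type. If $z$ is an equilibrium and $q$ routes $\gamma$ times the demand, then
$$T^j(z,q)\ge\gamma\,T^j(z,z)\qquad\text{for each type } j. \tag{1}$$

The *mix* of an equilibrium with $C(z)>0$ is $\mu=T(z,z)/C(z)$. When the types share latencies, it is a weighted average of the demand compositions of the origin-destination pairs. In particular, if a fraction $\alpha$ of every pair's demand is autonomous, then $\mu=(1-\alpha,\alpha)$. For two types we call the second entry of $\mu$ the *autonomy level*.

**Definition 1.** For a class and $\gamma>0$, the *efficiency* $E(\gamma)$ is the infimum of $C(q)/C(z)$ over all networks drawn from the class, all demands, all equilibria $z$ of positive cost, and all routings $q$ of $\gamma$ times the demand. Restricting to equilibria of mix $\mu$ defines $E(\gamma,\mu)$. The PoA is $1/E(1)$, and the bicriteria is $\inf\{\gamma:E(\gamma)\ge1\}$.

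### A. Capacity Models

Measure road space so that a platooned vehicle takes one unit and any other vehicle takes $\kappa$ units. In the first model of [1], an autonomous vehicle platoons behind any vehicle. In the second, it platoons only behind another autonomous vehicle, and vehicles arrive in random order. The space used by the flow $(x,y)$ is, respectively,
$$\ell_\kappa(x,y)=\kappa x+y\qquad\text{or}\qquad \ell_\kappa(x,y)=\kappa(x+y)-(\kappa-1)\frac{y^2}{x+y},$$
with $\ell_\kappa(0,0)=0$.

A network has *one-sided asymmetry* $k$ if each road has its own ratio $\kappa\in[1,k]$. For such ratios, both functions are concave, positively homogeneous, and nondecreasing in $x$, $y$, and $\kappa$. They satisfy
$$\kappa x+y\le\ell_\kappa(x,y)\le\kappa(x+y). \tag{2}$$

### B. Delay Model

A road with space function $\ell$ has latency $g(\ell(z_i))$. Here $g$ belongs to a family $\mathcal G$ of continuous, nonnegative, nondecreasing functions that contains the positive constants. The family enters our results only through
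$$\beta(\lambda)=\sup\ \frac uw\left(\lambda-\frac{g(u)}{g(w)}\right),\qquad 0\le\lambda\le1,$$
where the supremum is over $g\in\mathcal G$, $u\ge0$, and $w>0$ with $g(w)>0$. Only $u\le w$ matters, so $\beta$ is nonnegative, nondecreasing, convex, and continuous. For $d,n\ge0$, let
$$\phi(d,n)=\max_{0\le\lambda\le1}\big(\lambda d-n\beta(\lambda)\big).$$

*Polynomial delays of degree $\sigma$* are the functions $t+\rho u^{\sigma'}$ with $t,\rho\ge0$ and $1\le\sigma'\le\sigma$. They satisfy $g(u)/g(w)\ge(u/w)^\sigma$ for $u\le w$, with equality for $g(u)=u^\sigma$. Putting $p=1+1/\sigma$, we obtain $\beta(\lambda)=\xi\lambda^p$ and
$$\phi(d,n)=\begin{cases}d^{\sigma+1}/n^\sigma, & (\sigma+1)d^\sigma< n^\sigma,\\ d-\xi n,&\text{otherwise.}\end{cases} \tag{3}$$
For $n>0$, this is the least cost of sending $d$ units over two parallel roads with latencies $(u/n)^\sigma$ and 1.

Requiring $t>0$, as in the Bureau of Public Roads formula, does not change $\beta$. For *arbitrary delays*, where $\mathcal G$ is unrestricted, $\beta(\lambda)=\lambda$. We treat this as the case $p=\xi=1$.

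## IV. DETERMINING THE PRICE OF ANARCHY

We first give the general formula and the reduction to parallel roads, and then apply the formula to the capacity models.

**Definition 2.** A pair $(\lambda,\nu)\in\mathbb R^m_{\ge0}\times\mathbb R^m$ is *admissible* for a class if, for every block and all flow patterns $z,q$ on it,
$$\langle\lambda,T(z,q)\rangle\le C(q)+\langle\nu,T(z,z)\rangle. \tag{4}$$

This condition concerns one block at a time and involves no network or demand.

**Theorem 1.** *For every class, every $\gamma>0$, and every mix $\mu$ with positive entries,*
$$E(\gamma,\mu)=\max\ \langle\gamma\lambda-\nu,\mu\rangle,\qquad E(\gamma)=\max\ \min_j\,(\gamma\lambda_j-\nu_j),$$
*where the maxima are over admissible pairs.*

*Proof.* Summing (4) over the blocks of a network and applying (1) gives
$$C(q)\ge\langle\gamma\lambda-\nu,T(z,z)\rangle.$$
This proves "$\ge$" in both formulas.

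For the converse, let $\mathcal K$ be the set of finite nonnegative combinations of the vectors
$$\big(T(z,z),\ T(z,q),\ C(q)\big) \tag{5}$$
obtained from single blocks. The following lemma says that any combination consistent with (1) can be approximated by an actual equilibrium.

**Lemma 1.** *Let $(a,b,v)\in\mathcal K$ with $|a|=1$ and $b\ge\gamma a$. Then $E(\gamma)\le v$. If $a$ has positive entries, then also $E(\gamma,a)\le v$.*

For $a\in\mathbb R^m_{\ge0}$ and $b\in\mathbb R^m$, define
$$V(a,b)=\inf\{v:\ (a,b',v)\in\mathcal K\text{ for some }b'\ge b\}.$$
A road of latency 1 shows that $(a,b,|b|)\in\mathcal K$ whenever $a,b\ge0$, so $V$ is finite. It is also nonnegative, convex, positively homogeneous, and nondecreasing in $b$.

The point $(\mu,\gamma\mu)$ is interior to the domain of $V$, so $V$ has a subgradient $(-\nu,\lambda)$ there. Monotonicity gives $\lambda\ge0$. Homogeneity gives
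$$V(a,b)\ge\langle\lambda,b\rangle-\langle\nu,a\rangle \tag{6}$$
everywhere, with equality at $(\mu,\gamma\mu)$. Applying (6) to the vectors (5) shows that $(\lambda,\nu)$ is admissible. By Lemma 1,
$$E(\gamma,\mu)\le V(\mu,\gamma\mu)=\langle\gamma\lambda-\nu,\mu\rangle.$$

For the second formula, let $W(d)=\inf_{a\ge0,\,|a|=1}V(a,\gamma a+d)$. This function is finite, convex, and nondecreasing on $\mathbb R^m$, so it has a subgradient $\lambda\ge0$ at the origin. For $a\ne0$, homogeneity gives
$$V(a,b)\ge|a|\,W(0)+\langle\lambda,b-\gamma a\rangle.$$
Since $(a,0,0)\in\mathcal K$, we have $V(0,b)\ge V(a,b)$. Letting $a\to0$ extends the inequality to $a=0$. Hence (6) holds with $\nu_j=\gamma\lambda_j-W(0)$, and this pair is admissible. Lemma 1 gives $E(\gamma)\le W(0)=\min_j(\gamma\lambda_j-\nu_j)$. ∎

The networks built in Lemma 1 are large. For standard roads, very small networks suffice.

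**Theorem 2.** *Consider any network of standard roads with $m$ vehicle types, an equilibrium $z$ of positive cost, and a routing $q$ of $\gamma$ times the demand. There is a network of at most $m+1$ parallel roads, each a rescaled copy of an original road, with an equilibrium $\tilde z$ and a routing $\tilde q$ of $\gamma$ times its demand, such that*
$$C(\tilde z)=C(z),\qquad C(\tilde q)\le C(q).$$

*Proof.* Write $L_i=c_i(z_i)$. Consider the following linear program, with a variable $w_i\ge0$ for each road with $L_i>0$:
$$\text{minimize }\sum_i w_i|q_i|c_i(q_i)\quad\text{subject to}\quad \sum_i w_iL_i|z_i|=C(z),\quad \sum_i w_iL_i(q_i-\gamma z_i)\ge0.$$
By (1), the choice $w_i=1$ is feasible, and its value is at most $C(q)$. There are $m+1$ constraints, so some optimal solution has at most $m+1$ positive entries.

Place the corresponding roads in parallel, with latencies
$$\tilde c_i(\cdot)=\frac1{L_i}\,c_i\!\left(\frac{\cdot}{w_iL_i}\right).$$
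Under the flows $\tilde z_i=w_iL_iz_i$, every latency equals 1. Thus $\tilde z$ is an equilibrium for the demand $\sum_i\tilde z_i$, and its cost is $C(z)$.

The flows $w_iL_iq_i$ carry at least $\gamma$ times this demand, and their cost is the value of the program. Deleting the excess flow gives $\tilde q$ and cannot increase the cost. ∎

In mixed autonomy, then, no network of standard roads is worse than three of its own roads rescaled and placed in parallel. We now find the worst case under one-sided asymmetry.

**Theorem 3.** *Consider networks with one-sided asymmetry $k$, either capacity model, and delays from $\mathcal G$. For $0<\alpha<1$ and $\mu=(1-\alpha,\alpha)$,*
$$E(\gamma,\mu)=\min_{\substack{0\le x\le1-\alpha\\ 0\le y\le\alpha}}\Big[\phi\big(\gamma\alpha,\ \ell_k(x,y)\big)+\phi\big(\gamma(1-\alpha),\ 1-x-y\big)\Big]. \tag{7}$$
*The efficiency $E(\gamma)$ is the infimum of (7) over $\alpha$.*

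*Proof.* We first describe the admissible pairs. Let $e_l$ denote one unit of flow of type $l$.

**Lemma 2.** *Let $\mathcal L$ be a nonempty set of continuous, positively homogeneous space functions, each satisfying $\ell(e_l)>0$ for all $l$ and $\ell(z)\ge\sum_l z^l\ell(e_l)$. A pair is admissible for the roads $g\circ\ell$, with $g\in\mathcal G$ and $\ell\in\mathcal L$, if and only if $\lambda\in[0,1]^m$ and*
$$\langle\nu,z\rangle\ge\ell(z)\max_l\frac{\beta(\lambda_l)}{\ell(e_l)}\qquad\text{for all }\ell\in\mathcal L,\ z\ge0.$$

By (2), the lemma applies to both capacity models. Over $\kappa\in[1,k]$, the largest value of $\ell_\kappa(z)/\kappa$ is $|z|$, and the largest value of $\ell_\kappa(z)$ is $\ell_k(z)$. The condition on $\nu$ is therefore
$$\langle\nu,z\rangle\ge\max\{|z|\,\beta(\lambda_1),\ \ell_k(z)\,\beta(\lambda_2)\}\qquad\text{for all }z\ge0. \tag{8}$$

Since the left side is linear, (8) is equivalent to $\langle\nu,z\rangle\ge F(z)$ for all $z\ge0$, where
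$$F(z)=\max_{0\le z'\le z}\big[\ell_k(z')\,\beta(\lambda_2)+|z-z'|\,\beta(\lambda_1)\big].$$
The function $F$ is concave and positively homogeneous. The least possible value of $\langle\nu,\mu\rangle$ is thus $F(\mu)$, attained by a supergradient of $F$ at $\mu$. Theorem 1 now gives
$$E(\gamma,\mu)=\max_{\lambda\in[0,1]^2}\ \min_{0\le(x,y)\le\mu}\Big[\gamma\alpha\lambda_2-\ell_k(x,y)\beta(\lambda_2)+\gamma(1-\alpha)\lambda_1-(1-x-y)\beta(\lambda_1)\Big].$$

The bracket is continuous, concave in $\lambda$, and convex in $(x,y)$. By the minimax theorem [19], we may exchange the maximum and the minimum. This gives (7).

Finally, adding an isolated constant road with a small demand of both types makes any mix positive, and changes the cost ratio arbitrarily little. This proves the last claim. ∎

**Remark 1.** Unequal weights are essential. If $\lambda_1=\lambda_2$, then (8) forces $\nu_1\ge k\beta(\lambda_1)$. For polynomial delays this gives $\lambda_1-\nu_1\le\phi(1,k)\le k^{-\sigma}$. Equal weights therefore cannot certify a PoA below $k^\sigma$ for this class.

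Formula (7) describes the whole transition from human driving to autonomy.

**Corollary 1.** *In Theorem 3, take polynomial delays of degree $\sigma$. Let $P(\alpha)=1/E(1,\mu)$ be the PoA at autonomy level $\alpha$, and let*
$$M(\alpha)=\min\big\{(1-\alpha)^{-(\sigma+1)},\ \ell_k(1-\alpha,\alpha)^\sigma\big\}.$$
*Then*
$$2^{-\sigma-1}M(\alpha)\le P(\alpha)\le\frac{M(\alpha)}{1-\xi}.$$
*For fixed $\alpha$, the supremum of $P(\alpha)$ over $k$ is the finite number $1/\phi(1-\alpha,1)$.*

*Proof.* The function $\phi$ is nonnegative, subadditive, and nonincreasing in its second argument. Hence the bracket in (7), with $\gamma=1$, is at least $\phi(1-\alpha,1)$. It is also at least $\phi(1,\ell_k(\mu))$, because for $0\le z'\le\mu$,
$$\ell_k(z')+|\mu-z'|\le\ell_k(z')+\ell_k(\mu-z')\le\ell_k(\mu).$$
For $d\le n$, the choice $\lambda=(d/n)^\sigma$ shows that $\phi(d,n)\ge(1-\xi)d^{\sigma+1}/n^\sigma$. This proves the upper bound on $P$.

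For the lower bound, take $(x,y)=\mu/2$ and use $\phi(d,n)\le d^{\sigma+1}/n^\sigma$. For the last claim, take $(x,y)=(\varepsilon,0)$, let $k\to\infty$, and then let $\varepsilon\to0$. ∎

The two terms of $M$ cross when $1-\alpha$ has order $k^{-\sigma/(2\sigma+1)}$. With very effective platooning, the worst case thus comes late in the transition, when few human drivers remain.

We next allow several levels of automation. The first capacity model then reads $\ell(z)=\sum_jh^jz^j$, where $h$ is the road's vector of positive headways.

**Theorem 4.** *Consider the first capacity model with $m\ge2$ types, delays from $\mathcal G$, and headway vectors from a set $\mathcal H$ for which all $K_{jl}=\sup_{h\in\mathcal H}h^j/h^l$ are finite. Then*
$$E(\gamma)=\max_{\lambda\in[0,1]^m}\ \min_{j,l}\big[\gamma\lambda_j-K_{jl}\,\beta(\lambda_l)\big]. \tag{9}$$
*For polynomial delays of degree $\sigma$, put $\theta=\sigma/(\sigma+1)$.*

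*(a) If $\mathcal H$ consists of all vectors with $h^1\ge\dots\ge h^m\ge h^1/k$, then*
$$\xi^\sigma k^{\eta_m}\le\mathrm{PoA}\le\frac{k^{\eta_m}}{1-\xi},\qquad\text{where }\ \eta_m=\sigma\,\frac{1-\theta^{m-1}}{1-\theta^m}.$$

*(b) If all roads have the same headway vector, with $h^1\ge\dots\ge h^m=h^1/k$, then*
$$(\xi k)^\theta\le\mathrm{PoA}\le \frac{k^\theta}{1-\xi}.$$

*Proof.* For linear space functions, the condition of Lemma 2 is $\nu_j\ge\max_lK_{jl}\beta(\lambda_l)$. Theorem 1 gives (9).

In case (a), $K_{jl}=k$ for $j<l$, and $K_{jl}=1$ otherwise. Define
$$\lambda_1=k^{-\theta\eta_m},\qquad \lambda_{j+1}=(\lambda_j/k)^\theta.$$
This sequence stays in $[k^{-\sigma},1]$ and is therefore nonincreasing. The identity $\theta+\dots+\theta^n=\sigma(1-\theta^n)$ gives $\lambda_m=k^{-\eta_m}=\lambda_1^p$.

For $l>j$ we have $k\lambda_l^p=\lambda_{l-1}\le\lambda_j$. For $l\le j$ we have $\lambda_l^p\le\lambda_1^p=\lambda_m\le\lambda_j$. Thus (9) gives $E(1)\ge(1-\xi)k^{-\eta_m}$.

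Conversely, let $\lambda$ attain (9) for $\gamma=1$. Since $E(1)>0$,
$$0<E(1)\le\lambda_m,\qquad \lambda_l\le\left(\frac{\lambda_j}{\xi K_{jl}}\right)^\theta\quad\text{for all }j,l. \tag{10}$$
Apply (10) in turn to $(j,l)=(m-1,m),\dots,(1,2),(m,1)$. This gives
$$\lambda_m\le\xi^{-\sigma(1-\theta^m)}\,k^{-\sigma(1-\theta^{m-1})}\,\lambda_m^{\theta^m},$$
so $E(1)\le\lambda_m\le\xi^{-\sigma}k^{-\eta_m}$.

In case (b), take $\lambda_j=(h^j/h^1)^\theta$. Then $K_{jl}\lambda_l^p=h^j/h^1\le\lambda_j$, so $E(1)\ge(1-\xi)k^{-\theta}$. For a maximizer, (10) with $(j,l)=(1,m)$ gives $E(1)\le(\xi k)^{-\theta}$. ∎

The exponents $\eta_m$ increase to $\sigma$. When types are ranked by headway, the exponent in [1] is therefore approached only as the number of types grows without bound.

**Corollary 2.** *Consider two types with one-sided asymmetry $k$.*

*(a) In the first capacity model, with polynomial or arbitrary delays, the bicriteria is the unique root $\gamma>1$ of*
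$$(\gamma-1)\,\gamma^p=k\,\xi\,(1+\xi)^p. \tag{11}$$
*For arbitrary delays it equals $(1+\sqrt{1+8k})/2$.*

*(b) In both capacity models, for polynomial delays of fixed degree $\sigma$, the PoA is $\Theta\big(k^{\sigma(\sigma+1)/(2\sigma+1)}\big)$ and the bicriteria is $\Theta\big(k^{\sigma/(2\sigma+1)}\big)$.*

*Proof.* (a) The root of (11) is at least $1+\xi$. At this root, the choice $\lambda=(1,(1+\xi)/\gamma)$ makes all four terms in (9) at least 1.

Conversely, suppose $E(\gamma)\ge1$. Then some $\lambda\in(0,1]^2$ satisfies $\gamma\lambda_2\ge1+\xi\lambda_1^p$ and $\gamma\lambda_1\ge1+k\xi\lambda_2^p$. Eliminating $\lambda_2$ gives
$$\gamma\ge\frac1{\lambda_1}+\frac{k\xi}{\gamma^p}\cdot\frac{(1+\xi\lambda_1^p)^p}{\lambda_1}.$$
Logarithmic differentiation shows that the last fraction is nonincreasing on $(0,1]$ provided $(p^2-1)\xi\le1$. This is clear for $p=1$. For polynomial delays,
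$$(p^2-1)\xi=\frac{2\sigma+1}{\sigma(\sigma+1)}\cdot(\sigma+1)^{-1/\sigma}.$$
Both factors are at most 1 when $\sigma\ge2$. When $1\le\sigma\le2$, they are at most $3/2$ and $3^{-1/2}$. We may therefore replace $\lambda_1$ by 1, which shows that $\gamma$ is at least the root of (11).

(b) For the first model, use (11) and Theorem 4(a), where $\eta_2=\sigma(\sigma+1)/(2\sigma+1)$. For the second, observe that for $0\le\alpha\le1$,
$$1+(k-1)(1-\alpha)\le k-(k-1)\alpha^2\le1+2(k-1)(1-\alpha).$$
Its space function thus lies between those of the first model with ratios $k$ and $2k-1$. By Theorem 3, so does its efficiency. ∎

## V. ATTAINING THE BOUNDS BY EXAMPLE

In this section we exhibit worst-case networks for one-sided asymmetry and polynomial delays, and compare their inefficiency with the earlier bounds.

**Example 1.** Fix $\alpha$, and let $(x,y)$ attain (7). Send the demand $(1-\alpha,\alpha)$ over three parallel roads with latencies
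$$c_1(z_1)=\left(\frac{\ell_k(z_1)}{\ell_k(x,y)}\right)^\sigma,\qquad c_2(z_2)=\left(\frac{|z_2|}{1-x-y}\right)^\sigma,\qquad c_3=1,$$
omitting a road if its denominator vanishes. One can think of a highway where platooning works fully, a street where it has no effect, and an uncongested detour.

Placing $(x,y)$ on the highway and all other traffic on the street gives an equilibrium of cost 1. A planner with $\gamma$ times the demand reserves the highway for autonomous vehicles and the street for human drivers, and diverts the best amount of each type to the detour. By (3), the resulting cost is exactly (7).

**Example 2.** Take the first capacity model with $\sigma=1$ and $1\le k\le32/5$. Put $R=\sqrt{4+5k}$ and $\lambda=(1,5/(2+R))$. Then $\lambda_2-\frac14=1-k\lambda_2^2/4$, and (9) shows that $E(1)$ is at least this number.

Now let $r=2/(k\lambda_2)$, so that $r\ge1/2$ and $kr\ge2$. In (7), take $\gamma=1$, $\alpha=1/(1+r)$, and $(x,y)=(1-\alpha,0)$. The bracket equals
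$$\frac{1/(kr)+r-1/4}{1+r}=\lambda_2-\frac14.$$
On this range, therefore,
$$\mathrm{PoA}=\frac{8+4\sqrt{4+5k}}{18-\sqrt{4+5k}}.$$
At $k=1$ this is the classical $4/3$. At $k=4$ it is about 2.11, where the bounds of [1] leave the interval from 1.8 to 5.33.

**Example 3.** The growth in the motivating example does not depend on choosing among equilibria. Give the two types separate origins. Let human drivers reach roads 1 and 2 by access roads of latencies $\varepsilon$ and $2\varepsilon$, and reverse these latencies for autonomous vehicles.

If some human driver uses road 2 at equilibrium, then $c_2<c_1$, so all autonomous vehicles use road 2. But then $c_2>1>c_1$, a contradiction. The symmetric argument keeps autonomous vehicles off road 1. The inefficient equilibrium is thus the only one, and its cost ratio approaches the original ratio as $\varepsilon\to0$.

The following table gives rounded values of (7) and (11) for quartic delays and one-sided asymmetry, at the worst autonomy level.

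| $k$ | PoA bound in [1] | PoA, model 1 | PoA, model 2 | Bicriteria bound in [1] | Bicriteria, model 1 |
|---|---|---|---|---|---|
| 2 | 34 | 4.3 | 4.7 | 2.07 | 1.85 |
| 3 | 174 | 9.3 | 11 | 2.60 | 2.09 |
| 4 | 551 | 17 | 21 | 3.14 | 2.29 |

The earlier bounds are the same for both capacity models. The table shows that the worst case is larger when autonomous vehicles can platoon only with each other.

## VI. CONCLUSION

We have shown that one weight per vehicle type determines the worst-case inefficiency of selfish routing, for every class of continuous latencies that contains the constants. For standard roads that may be rescaled, the worst case occurs on $m+1$ parallel roads. Under one-sided asymmetry and polynomial delays, the PoA grows with a strictly smaller exponent than under two-sided asymmetry, and it is bounded independently of $k$ at each fixed autonomy level.

These results have limitations. They concern static equilibria with fixed demand, and they describe worst cases rather than typical cities. For a general class, Theorem 1 reduces the problem to an inequality on single blocks, which need not have a closed-form solution. For interacting roads, our tight examples are large and impose no geometry on the blocks. It remains open how much smaller the PoA becomes when such networks must be planar.

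## VII. APPENDIX

### A. Proof of Lemma 1

We build a network in which each origin-destination pair has two designated routes. The red routes produce the flow patterns $z$ of the given combination, and the blue routes produce the patterns $q$. All other routes will be too long to matter.

*Rounding.* Write $(a,b,v)$ as a finite combination of vectors (5). Each term consists of a block and two flow patterns $z,q$. Add a term consisting of a road of latency 1, with $z^j=\varepsilon$ and $q^j=2\gamma\varepsilon$ for all $j$. Now $b_j>\gamma a_j>0$ for every $j$.

By continuity, a small perturbation preserves these inequalities and makes all coefficients, and all entries of each $z$ and $q/\gamma$, rational. Multiplying by a common denominator and repeating terms, we may assume that every coefficient is 1. These steps change $a/|a|$ and $v/|a|$ arbitrarily little. Choose $\delta>0$ so that all entries of each $z$ and $q/\gamma$ are integer multiples of $\delta$.

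*A graph without short cycles.* Form a bipartite multigraph $G$ with one vertex for each type and one for each term. For each road $i$ of a term, join that term to type $j$ by $z_i^j/\delta$ red edges and $q_i^j/(\gamma\delta)$ blue edges, all marked $i$. Let $D$ be the number of edges of $G$.

Fix an integer $R\ge1$. Free groups are residually finite. Hence there is a finite group $\Lambda$, with an element $\pi_e$ for each edge $e$ of $G$, in which no nonempty reduced word of length at most $2R$ in the $\pi_e^{\pm1}$ is the identity.

Define $\tilde G$ on the vertex set $V(G)\times\Lambda$. For each edge $e$ between type $j$ and term $n$, and each $s\in\Lambda$, join $(j,s)$ to $(n,s\pi_e)$, keeping the color and mark of $e$. Every vertex of $\tilde G$ has exactly one copy of each edge at the corresponding vertex of $G$. A cycle in $\tilde G$ spells a reduced word equal to the identity. Thus $\tilde G$ has no cycle of length at most $2R$, and in particular no multiple edges.

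*The network.* Each vertex $(n,s)$ becomes a copy of the block of term $n$, in which every road has its own two end nodes. Each vertex $(j,s)$ becomes a pair with a new origin, a new destination, and demand $\delta$ of type $j$.

The red edges at this vertex identify roads in block copies. Join the origin, these roads in any order, and the destination by new *connectors* of constant latency $\tau>0$. This is the pair's red route. Form its blue route in the same way. Each connector is owned by one pair.

Let $\hat z$ send $\delta$ along every red route, and let $\hat q$ send $\gamma\delta$ along every blue route. Each block copy then carries its term's pattern $z$ under $\hat z$, and its pattern $q$ under $\hat q$.

Under $\hat z$, the red and blue routes of a type $j$ pair have latencies $a_j/\delta$ and $b_j/(\gamma\delta)$, plus at most $(D+1)\tau$ from connectors. Choose $\tau$ so small that red is quicker than blue for every type. This choice does not depend on $R$.

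*Other routes are long.* Consider a simple path between the endpoints of a pair $u$ that has at most $R$ connectors. It alternates between connectors and block roads. Listing the owners of its connectors and the block copies between them gives a closed walk in $\tilde G$ from $u$, of length less than $2R$. The edges of this walk form a tree.

Suppose the path uses a connector not owned by $u$. Let the first such connector follow road $i$ of block copy $B$, so that $i$ lies on a route of $u$. Since the walk lies in a tree, it must return to $u$ through $B$. The path therefore later takes a connector of $u$ that leaves $B$. Only one edge joins $u$ to $B$, so this connector starts at the head of road $i$. The path visits that node twice, a contradiction.

The path thus uses only connectors of $u$, and so it is the red or the blue route. Every other simple path has latency greater than $R\tau$. For large $R$, the routing $\hat z$ is an equilibrium.

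*Costs.* With error terms independent of $R$, we have
$$T(\hat z,\hat z)=|\Lambda|\,(a+O(\tau)),\qquad C(\hat q)=|\Lambda|\,(v+O(\tau)),$$
where $|\Lambda|$ is the order of the group. The cost ratio and the mix can therefore be made arbitrarily close to the original $v$ and $a$. This proves $E(\gamma)\le v$.

Suppose the original $a$ has positive entries. Let $a'$ be the least multiple of it that dominates $T(\hat z,\hat z)$. Add an isolated road of latency 1 with demand $a'-T(\hat z,\hat z)$. The mix is now exactly $a$, and the added costs are an arbitrarily small fraction of $C(\hat z)$. Hence $E(\gamma,a)\le v$. ∎

### B. Proof of Lemma 2

For a road with latency $c=g\circ\ell$, condition (4) reads
$$c(z)\langle\lambda,q\rangle\le|q|\,c(q)+c(z)\langle\nu,z\rangle. \tag{12}$$

Suppose (12) always holds. A constant road with $z=0$ and $q=e_l$ gives $\lambda_l\le1$. Now take $g,u,w$ as in the definition of $\beta$. Scale a given $z\ne0$ so that $\ell(z)=w$, and put $q=u\,e_l/\ell(e_l)$. Then (12) gives
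$$\frac{\langle\nu,z\rangle}{\ell(z)}\ge\frac1{\ell(e_l)}\cdot\frac uw\left(\lambda_l-\frac{g(u)}{g(w)}\right).$$
The left side is unaffected by the scaling. Taking the supremum on the right proves the stated condition.

Conversely, assume that condition. It implies $\langle\nu,z\rangle\ge0$, so (12) holds if $c(z)=0$ or $q=0$. It also holds if $z=0$, since every $\lambda_l\le1$ and $c(0)\le c(q)$.

In the remaining case, put $\bar\lambda=\langle\lambda,q\rangle/|q|$, which lies in $[0,1]$. We use, in order, the definition of $\beta$, its convexity together with the lower bound on $\ell(q)$, and the assumed condition:
$$\begin{aligned}
\langle\lambda,q\rangle-|q|\frac{c(q)}{c(z)}
&\le\frac{\ell(z)}{\ell(q)}\,|q|\,\beta(\bar\lambda)\\
&\le\ell(z)\,\frac{\sum_lq^l\beta(\lambda_l)}{\sum_lq^l\ell(e_l)}\\
&\le\ell(z)\max_l\frac{\beta(\lambda_l)}{\ell(e_l)}\ \le\ \langle\nu,z\rangle .
\end{aligned}$$
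Multiplying by $c(z)$ gives (12). ∎
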